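# The Optimal Ratio of Quality-Independent VCG-Based Mechanisms for Multi-Path Geo-Location Advertising without Fatigue

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile geo-location advertising, ads are planned over a tree of paths that a user may follow. Gatti, Rocco, Ceppi and Gerding obtain a truthful mechanism by maximizing welfare over a restricted range of plans, and lose a factor equal to the number of paths $|P|$. We determine how far this can be improved when there is no ad fatigue and the range, like theirs, does not depend on the ad qualities. For every fixed tree shape, the best polynomial-time ratio is exactly $1/\kappa$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, where $\kappa$ is a fractional Strahler number of the shape. A deterministic mechanism attains this ratio, and random choice of the range does not help. The ratio is always at least $1/(1+\log_4|P|)$, with equality on complete binary shapes. The underlying optimization problem has a constant-factor approximation, so the logarithmic loss is caused by the class of mechanisms.

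## 1 Introduction

An ad sent to a moving user must be chosen before the rest of her route is known. Gatti et al. (2014) model this by a tree of possible paths, on each of which an ad may be shown once. Their truthful approximations are *maximal in range*: they maximize welfare exactly over a set of plans fixed in advance, and charge Vickrey–Clarke–Groves (VCG) payments (Nisan and Ronen 2007). With several paths, they serve only the most valuable one. This multiplies the single-path ratio by $1/|P|$, even without ad fatigue, when each path is just an assignment problem. They leave better approximations for future work.

Related work on content feeds gives approximation algorithms and an incentive compatible mechanism for a single sequence of slots (Ieong, Mahdian, and Vassilvitskii 2014; Zhang, Sarpe, and Gionis 2025). On trees, even two-stage matching is hard to approximate within some constant (Pollner, Saberi, and Wikum 2025). Lower bounds specific to VCG-based mechanisms are known for public projects and combinatorial auctions. They show that a good range contains a rich set of outcomes on which a hard problem can be posed (Papadimitriou, Schapira, and Singer 2008; Buchfuhrer et al. 2010; Daniely, Schapira, and Shahaf 2015; Qiu and Weinberg 2024). The closest such result is due to Dughmi, Fu, and Kleinberg (2009). It amplifies two-bidder APX-hardness to a bound of $1/k$ for $k$ bidders, for valuation classes closed under relabeling and disjoint union.

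However, those bounds do not transfer to a fixed tree, where all advertisers share one conflict structure and the ratio need not deteriorate with their number. Nor can ordinary hardness explain a growing loss. Without fatigue, an ad values a set of nodes at the weight of its best antichain. This is an XOS valuation whose demand queries are solved by dynamic programming, so a randomized $(1-1/e)$-approximation exists if incentives are ignored (Feige 2009).

We find the exact threshold for ranges that do not depend on the ad qualities. We associate with each tree shape a number $\kappa\le 1+\log_4|P|$ and give a mechanism that loses a factor $\kappa$ in place of $|P|$ (Proposition 3). Our main result is that, without fatigue, no polynomial-time mechanism of this kind beats $1/\kappa$ by a constant on any fixed shape, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Proposition 8).

The proof shows that a range beating $1/\kappa$ must offer many ads a choice between one early node and two later nodes on different branches. An entropy argument makes these choices nearly independent. The spread lemma of Frankston et al. (2021) then shows that the range almost always contains the solution of a randomly embedded satisfiability instance.

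## 2 Problem Statement

**User mobility model.** The user's possible paths $P$ form a rooted tree with node set $N$. She visits node $n$ with probability $\alpha_n>0$. Two nodes are *comparable* if one is an ancestor of the other, and an *antichain* is a set of pairwise incomparable nodes.

A *segment* is a maximal chain in which every node except the last has exactly one child. Contracting the segments gives the *shape* $S$. This is a rooted tree with at most $|P|$ leaves, whose internal vertices have at least two children. We write $ch(u)$ for the children of segment $u$. A *fork* is a triple $(u,v,v')$ of segments in which $v$ and $v'$ are incomparable proper descendants of $u$.

**Advertising model.** Let $A$ be the set of ads. A *plan* is a set $\theta\subseteq A\times N$ in which each node carries at most one ad and the nodes of each ad form an antichain. Ad $a$ has quality $q_{a,n}\in[0,1]$ at node $n$ and reports a reward $\hat r_a\ge0$ per visit. Its *weight* at $n$ is $w_{a,n}=\alpha_nq_{a,n}\hat r_a$.

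**User attention model.** Let $c(\theta,n)$ count the ads placed at proper ancestors of $n$. Let $\Lambda_c=\lambda_1\cdots\lambda_c$, with $\lambda_i\in[0,1]$ and $\Lambda_0=1$. The social welfare is
$$SW(\theta)=\sum_{(a,n)\in\theta}\Lambda_{c(\theta,n)}\,w_{a,n}.$$
There is *no fatigue* if all $\lambda_i=1$.

**Mechanism design problem.** We call an allocation function *oblivious* if it always returns a maximizer of $SW$ over a range $\Theta'$ that depends on neither the qualities nor the reports. The range may depend arbitrarily on the tree, the probabilities, the $\lambda_i$ and $A$. A randomized function is oblivious if it is so for each value of its random string, and its ratio is measured in expectation.

The approximate ranges of Gatti et al. are oblivious: they bound the number of ads and confine them to one path. Obliviousness is a real restriction in their model, where qualities are public. It is automatic in the variant where each advertiser reports a separate reward for each node. In that variant, our lower bound covers every maximal-in-range mechanism.

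## 3 Two-Path Case

We begin with a single fork, which is the source of all the hardness that we need.

### Efficient Mechanism

**Complexity issues.** The following encoding uses the cyclic implications of Tovey (1984). What matters later is its restricted form.

**Proposition 1.** *From a 3CNF formula $\varphi$ with $t$ literal occurrences, one can compute in polynomial time a target $\tau$ and a template. The template has nodes $x_k,y_k,z_k$ for $1\le k\le t$, it has $h$ ads with $t\le h\le3t$, and its weights lie in $\{0,1,2\}$. Each ad has positive weight on nodes of at most three indices $k$.*

*Place the $x_k$, $y_k$, $z_k$ at distinct nodes of the respective segments $u,v,v'$ of a fork, and set all other weights to zero. Without fatigue:*

1. *If some plan has welfare at least $\tau$, then $\varphi$ is satisfiable.*
2. *If $\varphi$ is satisfiable, there is a template plan of welfare $\tau$, valid for every placement, in which each ad occupies one node or one pair $\{y_k,z_k\}$.*

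*Proof.* Let the variable $\xi_k$ stand for the truth value of the $k$-th literal occurrence. We use two kinds of clauses.

- For each clause of $\varphi$, take the disjunction of its $\xi_k$.
- For each variable of $\varphi$, order its occurrences cyclically. For each occurrence, add the two-literal clause saying that if it makes the variable true, so does the next occurrence.

The new formula is satisfiable exactly when $\varphi$ is. Each $\xi_k$ appears once in a clause of the first kind, and we associate $y_k$ with that appearance. It appears once positively and once negatively in clauses of the second kind, and we associate $z_k$ and $x_k$ with those appearances, respectively.

Create an ad for each $\xi_k$, with weight 2 at $x_k$ and weight 1 at $y_k$ and at $z_k$. It earns at most 2. It earns 2 exactly when it occupies $x_k$, which we read as "true", or both $y_k$ and $z_k$, which we read as "false". In either case, its remaining nodes are those of the true literals.

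Create an ad for each clause, with weight 1 at the nodes of its literals. These nodes lie all in $v$ or all in $u\cup v'$. They are thus pairwise comparable, and the ad earns at most 1.

Let $\tau$ be $2t$ plus the number of new clauses. A plan reaches $\tau$ exactly when the variable ads encode an assignment and every clause ad occupies the node of a true literal. No node belongs to two clauses, so every satisfying assignment gives such a plan. ∎

### Approximate Mechanism

**Example 1.** Consider two paths without fatigue, so that $S$ consists of one fork $(u,v,v')$. Using only $u\cup v$ is an assignment problem, and so is using only $u\cup v'$. Using only $v\cup v'$ gives two independent assignment problems. Every segment appears in two of these three options, so the best option has ratio $2/3$. Proposition 8 will show that this is optimal for polynomial-time oblivious functions, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

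## 4 Multi-Path Case

### Approximate Mechanism

Set $\kappa(u)=1$ if $u$ is a leaf of $S$, and otherwise
$$\kappa(u)=1+\max_{\emptyset\ne J\subseteq ch(u)}\frac{\sum_{v\in J}\kappa(v)-1}{|J|}.\tag{1}$$
Let $\kappa(S)$ be the value at the root. For two children with values $a\ge b$, equation (1) gives $\max\{a,(a+b+1)/2\}$. The classical Strahler number uses $\max\{a,b+1\}$ instead.

**Example 2.** If the user chooses once among $d$ branches, then $\kappa=2-1/d$. A complete binary shape with $2^d$ leaves has $\kappa=1+d/2$.

**Proposition 2.** *A shape with $\ell$ leaves has $\kappa(S)\le1+\log_4\ell$.*

*Proof.* We use induction, the claim being trivial for a leaf. Let $J$ attain the maximum in (1) at the root, and let $j=|J|$. By concavity of the logarithm, the average of $\kappa(v)$ over $J$ is at most $1+\log_4(\ell/j)$. Hence
$$\kappa(S)\le(1-1/j)+1+\log_4(\ell/j).$$
Finally, $1-1/j\le\log_4j$ for every positive integer $j$. ∎

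**Allocation function algorithm.** As in heavy-path decompositions (Sleator and Tarjan 1983), we use several unrelated chains at once. Let $f_1$ be a deterministic oblivious function for a single path. For a segment $u$ and a leaf $v$ in its subtree, run $f_1$ on the chain of nodes from $u$ through $v$, with qualities $\alpha_nq_{a,n}$. Let $W(u,v)$ be the resulting welfare. Compute
$$V(u)=\max\Big\{\max_vW(u,v),\ \sum_{v\in ch(u)}V(v)\Big\}$$
from the leaves upward, and return the plan attaining $V$ at the root.

**Proposition 3.** *If $f_1$ has ratio $\beta$ for the given $\lambda_i$, this algorithm is oblivious, has ratio $\beta/\kappa(S)$, and makes at most $|P|^2$ calls to $f_1$. Without fatigue, it achieves ratio $1/\kappa(S)$ in polynomial time.*

*Proof.* The range is obtained by choosing chains whose first segments are pairwise incomparable, together with a plan from the range of $f_1$ on each. No user path meets two such chains. The union is therefore a plan, its welfare is the sum of the separate welfares, and the recursion maximizes it. Each leaf lies in the subtrees of at most $|P|$ segments, which bounds the number of calls.

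Fix an optimal plan, and let $x_u$ be the contribution of segment $u$ to its welfare. Let $X(u)$ be the total contribution of the subtree of $u$, and let $H(u)$ be the largest contribution of a chain from $u$ to a leaf. Define
$$U(u)=\max\Big\{H(u),\sum_{v\in ch(u)}U(v)\Big\}.$$
Deleting ads outside a chain can only reduce fatigue on it. Hence $V(u)\ge\beta U(u)$ by induction. It suffices to prove
$$X(u)\le H(u)+(\kappa(u)-1)U(u),\tag{2}$$
since the right side is at most $\kappa(u)U(u)$.

Inequality (2) is trivial at a leaf. At an internal segment $u$, put
$$\bar H=\max_{v\in ch(u)}H(v),\qquad b_v=\max\{0,\kappa(v)-\kappa(u)+1\}.$$
Applying (1) to the children with $b_v>0$ gives $\sum_vb_v\le1$. Since $H(v)\le\min\{\bar H,U(v)\}$, we have $H(v)\le b_v\bar H+(1-b_v)U(v)$. The induction hypothesis now gives
$$X(v)\le b_v\bar H+(\kappa(v)-b_v)U(v)\le b_v\bar H+(\kappa(u)-1)U(v).$$
Summing over the children and using $H(u)=x_u+\bar H$ proves (2).

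Without fatigue, take for $f_1$ the Hungarian algorithm, which has $\beta=1$. ∎

**Economic mechanism.** Charge each advertiser the maximum welfare of the others over the range, minus their welfare in the chosen plan. The first term is found by setting his report to zero. As for any maximal-in-range function, the mechanism is incentive compatible in dominant strategies, individually rational and weakly budget balanced.

### Lower Bound

Fix a shape $S$ with $\sigma$ segments, write $\kappa=\kappa(S)$, and fix $\epsilon\in(0,1)$. Throughout this subsection there is no fatigue. We assume that $f$ is a polynomial-time oblivious function with ratio at least $1/\kappa+\epsilon$ on instances of shape $S$.

**Instance generation.** For a large integer $t$, set
$$s=t^3,\qquad m=s^4,\qquad L=m^3.$$
Asymptotic notation refers to $t\to\infty$, with $S$ and $\epsilon$ fixed. Use $L$ ads, $L$ nodes in each segment, and equally likely root-to-leaf paths. Every weight matrix with entries in $\{0,1,2\}$ is realized by $\hat r_a=2|P|$ and $q_{a,n}=w_{a,n}/(2|P|\alpha_n)$. The range of $f$ is the same for all these matrices.

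For antichains $C,Z$ of $S$, let $\mathrm{hit}(C,Z)$ count the members of $C$ whose subtree contains a member of $Z$.

**Proposition 4.** *There is a random nonempty antichain $Z$ of $S$, with rational probabilities, such that $\mathbb E|Z|=\kappa$ and $\mathbb E\,\mathrm{hit}(C,Z)\le1$ for every antichain $C$.*

*Proof.* We construct $Z_u$ for the subtree of each segment $u$. At a leaf, take $Z_u=\{u\}$. Otherwise let $J$ attain the maximum in (1). With probability $1-1/|J|$ take $Z_u=\{u\}$, and with probability $1/|J|$ take $Z_u=\bigcup_{v\in J}Z_v$. Then $\mathbb E|Z_u|=\kappa(u)$.

Let $C$ be an antichain in this subtree. If $u\in C$, then $C=\{u\}$ and there is one hit. If $u\notin C$, the first alternative gives no hits, and the second gives at most $|J|$ in expectation by induction. ∎

A *request* is a random set
$$e=\{(a,n_u):u\in Z\},$$
where $a$ is a uniform ad, $Z$ is drawn as in Proposition 4, and $n_u$ is a uniform node of $u$, all independently.

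Draw independent requests $e_1,\dots,e_m$. Give weight 1 to the pairs in their union and weight 0 to all others. With probability $1-O(m^2/L)$, no two requests share an ad or a node, and their union is a plan. The expected optimum is therefore at least $m(\kappa-o(1))$, so the plan $\theta$ returned by $f$ satisfies
$$\mathbb E\,SW(\theta)\ge m(1+\epsilon-o(1)).\tag{3}$$

If $f$ is randomized, fix a random string for which (3) holds. Let $\mathcal D$ be the family of all subsets of plans in the resulting range. Weights are nonnegative and there is no fatigue. Thus, on every weight matrix, $f$ earns at least the welfare of every member of $\mathcal D$.

**Independent choices in the range.** The next proof uses the entropy argument behind finite de Finetti theorems and correlation rounding (see Raghavendra and Tan 2012).

**Proposition 5.** *For large $t$, there is a random pair $(e,g)$, with rational probabilities, such that:*

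1. *$e$ is distributed as a request, and $g\subseteq e$;*
2. *$\mathbb E|g|\ge1+\epsilon/2$;*
3. *the union of $s$ independent copies of $g$ lies in $\mathcal D$ with probability at least $0.9$.*

*Proof.* Put $g_j=e_j\cap\theta$ and $Y_j=(e_j,g_j)$. The input to $f$ depends only on the union of the requests, so the $Y_j$ are exchangeable. Since $SW(\theta)\le\sum_j|g_j|$, inequality (3) gives $\mathbb E|g_j|\ge1+\epsilon-o(1)$.

Let $H_k$ be the conditional entropy of $Y_{k+1}$ given $Y_{\le k}$, in bits. By exchangeability $H_k$ is nonincreasing, and $H_0=O(\log L)$. Hence some $k\in\{0,s,\dots,s^3-s\}$ satisfies $H_k-H_{k+s}\le H_0/s^2$.

Let $\mu_y$ be the law of $Y_{k+1}$ given $Y_{\le k}=y$. We need two estimates.

First, consider the Kullback–Leibler divergence of the conditional law of $(Y_{k+1},\dots,Y_{k+s})$ from $\mu_y^{\otimes s}$. Its average over $y$ equals
$$\sum_{i=0}^{s-1}(H_k-H_{k+i})\le H_0/s=o(1).$$

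Second, the requests are independent, and each $g_j$ takes at most $2^\sigma$ values given $e_j$. In terms of mutual information,
$$(m-k)\,I(e_{k+1};Y_{\le k})\le I(e_{>k};Y_{\le k})=I(e_{>k};g_{\le k}\mid e_{\le k})\le k\sigma.$$
So $I(e_{k+1};Y_{\le k})=o(1)$.

By the inequalities of Pinsker and Markov, the following two statements hold with probability $1-o(1)$ over $y$:

- The conditional law of $(Y_{k+1},\dots,Y_{k+s})$ is within total variation $o(1)$ of $\mu_y^{\otimes s}$.
- The conditional law of $e_{k+1}$ is within total variation $o(1)$ of that of a request.

Since $|g_{k+1}|\le\sigma$, some such $y$ also has $\mathbb E[|g_{k+1}|\mid y]\ge1+\epsilon-o(1)$. Fix it, and draw $(e,g)$ from $\mu_y$. The union $g_{k+1}\cup\dots\cup g_{k+s}$ is always a subset of $\theta$. Therefore property 3 holds with probability $1-o(1)$.

Finally, couple $e$ maximally with an exact request. When they differ, replace $e$ by that request and $g$ by the empty set. This gives property 1 and lowers $\mathbb E|g|$ by $o(1)$. It preserves property 3 because $\mathcal D$ is closed under subsets. ∎

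**Flexible ads.** Set
$$\eta=\frac{\epsilon}{16\sigma^3},\qquad\delta=\min\Big\{\eta^2,\frac{\epsilon}{8\sigma2^\sigma}\Big\}.$$
A *piece* is a nonempty set of ad–node pairs with one common ad and with nodes in distinct segments. A piece $\pi$ is *rich* if
$$\Pr[\pi\subseteq g]\ge\delta L^{-1-|\pi|}.$$

**Proposition 6.** *There are a fork $(u,v,v')$, a set $G$ of at least $\delta L$ ads, and sets $B_a\subseteq u\times v\times v'$ with $|B_a|\ge\delta L^3$ for $a\in G$, with the following property. For every $(x,y,z)\in B_a$, the four pieces*
$$\{(a,x)\},\quad\{(a,y)\},\quad\{(a,z)\},\quad\{(a,y),(a,z)\}$$
*are rich.*

*Proof.* There are $L^{1+i}$ pieces on any given set of $i$ segments. Thus $g$ contains a piece that is not rich with probability at most $2^\sigma\delta$. Let $Z^\circ$ be empty in that event, and otherwise let it be the set of segments used by $g$. Then $Z^\circ\subseteq Z$ and
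$$\mathbb E|Z^\circ|\ge1+\epsilon/2-\sigma2^\sigma\delta\ge1+3\epsilon/8.\tag{4}$$

Condition on the ad $a$ of the request, and define
$$Q_a=\{u:\Pr[u\in Z^\circ\mid a]\ge\eta\}.$$
Call $a$ *flexible* at a fork $(u,v,v')$ if $u\in Q_a$ and $\Pr[v,v'\in Z^\circ\mid a]\ge\eta$.

Suppose that $a$ is flexible at no fork. Except with conditional probability $2\sigma^2\eta$, we have $Z^\circ\subseteq Q_a$, and no two members of $Z^\circ$ form a fork below a member of $Q_a$. Let $C$ be the antichain of topmost members of $Q_a$. Outside the exceptional event, each member of $Z^\circ$ lies in the subtree of a different member of $C$. Hence $|Z^\circ|\le\mathrm{hit}(C,Z)$. Since $Z$ is independent of $a$, Proposition 4 gives
$$\mathbb E[|Z^\circ|\mid a]\le1+2\sigma^3\eta=1+\epsilon/8.$$

Comparing with (4), at least an $\epsilon/(4\sigma)$ fraction of the ads are flexible at some fork. There are at most $\sigma^3$ forks, so a fraction at least $\epsilon/(4\sigma^4)\ge\delta$ are flexible at the same one. Let these ads form $G$.

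Fix $a\in G$. Given $a$ and $Z$, the requested nodes are independent and uniform. The event $u\in Z^\circ$ forces $\{(a,n_u)\}$ to be rich, so at least $\eta L$ nodes $x\in u$ give a rich piece. Similarly, for at least $\eta L^2$ pairs $(y,z)\in v\times v'$, the other three pieces are all rich. Let $B_a$ be the product of these two sets. ∎

**Embedding a formula.** Take the template of Proposition 1 for a formula with $t$ literal occurrences. Let $I_j$ be the set of at most three indices on which its $j$-th ad has positive weight. We embed the template by dependent random choice (see Fox and Sudakov 2011):

1. Choose $a_0$ uniformly from $G$.
2. Choose $b_1,\dots,b_t$ independently and uniformly from $B_{a_0}$. Place $(x_k,y_k,z_k)$ at $b_k$.
3. For each template ad $j$, let $G_j=\{a\in G:b_k\in B_a\text{ for all }k\in I_j\}$, which contains $a_0$. Independently choose $a_j$ uniformly from $G_j$ to play ad $j$.

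Put $\zeta=\delta^4/(20h)$. The embedding is *regular* if all $|G_j|\ge\zeta L$, the ads $a_1,\dots,a_h$ are distinct, and the $3t$ nodes are distinct.

We use the following spread lemma, which refines an argument of Alweiss et al. (2021).

**Spread lemma** (Frankston et al. 2021, Theorem 1.6). *There is an absolute constant $K$ such that the following holds for all sufficiently large $h$. Let $F$ be a random subset of a finite set $\Omega$, with rational probabilities and $|F|\le h$. Suppose that $\Pr[T\subseteq F]\le\rho^{|T|}$ for every $T\subseteq\Omega$. If $K\rho|\Omega|\log h\le s\le|\Omega|$, then a uniform $s$-element subset of $\Omega$ contains a possible value of $F$ with probability at least $1/2$.*

**Proposition 7.** *For large $t$, let $\varphi$ be satisfiable, and let $\theta^*$ be the image of a fixed template plan from part 2 of Proposition 1. With probability at least $0.8$, the embedding is regular and $\theta^*\in\mathcal D$.*

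*Proof.* We first show that the embedding is regular with probability at least $0.9$.

Let $i=|I_j|$. A value of $(b_k)_{k\in I_j}$ determines $G_j$, and it can arise only if $a_0\in G_j$. Its probability is therefore at most
$$\frac{|G_j|}{\delta L\,(\delta L^3)^i}.$$
There are at most $L^{3i}$ values, so $\Pr[|G_j|<\zeta L]\le\zeta/\delta^4$. Summing over $j$ gives at most $1/20$.

Next, given $a_0$, any prescribed values for $c$ coordinates of $b_k$ have probability at most
$$\delta^{-1}L^{-c}.\tag{5}$$
So two nodes coincide with probability at most $3t^2/(\delta L)$. When all $|G_j|\ge\zeta L$, two ads coincide with probability at most $h^2/(\zeta L)$. Both bounds are $o(1)$, which proves the claim on regularity.

Let $\mathcal E$ be the event that the embedding is regular and $\theta^*\notin\mathcal D$. Suppose, for a contradiction, that $\Pr[\mathcal E]\ge0.1$.

Write $\theta^*=\pi_1\cup\dots\cup\pi_h$, where $\pi_j$ is the piece of template ad $j$. Each $\pi_j$ is rich, by Proposition 6 and the choice of $a_j$. Its set of segments is fixed by the template plan, and its nodes come from a single $b_k$. Different pieces use different template nodes.

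Fix $J\subseteq\{1,\dots,h\}$ and prescribed pieces $\pi'_j$ for $j\in J$. These prescribe $\sum_{j\in J}|\pi_j|$ coordinates in at most $|J|$ of the triples $b_k$, which are independent given $a_0$. Given the triples, and provided all $|G_j|\ge\zeta L$, each ad takes its prescribed value independently with probability at most $1/(\zeta L)$. By (5),
$$\Pr[\pi_j=\pi'_j\text{ for all }j\in J\mid\mathcal E]\le10\prod_{j\in J}\frac{L^{-1-|\pi_j|}}{\delta\zeta}.\tag{6}$$

Since $g$ has rational probabilities, we may write $g=g(\omega)$ with $\omega$ uniform on a finite set $\Omega$. Take $\Omega$ so large that $s$ independent samples are distinct with probability at least $0.9$.

Draw an embedding conditioned on $\mathcal E$. Then, independently for each $j$, choose $\omega_j$ uniformly from
$$\{\omega:\pi_j\subseteq g(\omega)\}.$$
By richness, this set has at least $\delta L^{-1-|\pi_j|}|\Omega|$ elements. Moreover, $\omega_j$ determines $\pi_j$, as the part of $g(\omega_j)$ in the segments fixed for $j$. Hence (6) gives
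$$\Pr[\omega_j=\omega'_j\text{ for all }j\in J]\le10\,(\delta^2\zeta|\Omega|)^{-|J|}$$
for any prescribed elements $\omega'_j$.

Let $F=\{\omega_1,\dots,\omega_h\}$. Summing over the injections from $T$ into $\{1,\dots,h\}$ yields
$$\Pr[T\subseteq F]\le\rho^{|T|},\qquad\rho=\frac{10h}{\delta^2\zeta|\Omega|}.$$
We have $K\rho|\Omega|\log h=O(t^2\log t)\le s$. By the spread lemma, $s$ independent samples from $\Omega$ contain a possible value of $F$ with probability at least $0.45$.

In that event, the union of the corresponding sets $g(\omega)$ contains a plan outside $\mathcal D$. Since $\mathcal D$ is closed under subsets, the union is also outside $\mathcal D$. This contradicts property 3 of Proposition 5. Thus $\Pr[\mathcal E]<0.1$, and the proposition follows. ∎

We can now prove the main result.

**Proposition 8.** *Fix a shape $S$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time oblivious allocation function, deterministic or randomized, has ratio $1/\kappa(S)+\epsilon$ on all instances of shape $S$ without fatigue. This holds even when all paths are equally likely.*

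*Proof.* Suppose that such an $f$ exists. For each large $t$, take as advice the fixed random string of $f$, the fork, the set $G$ and the sets $B_a$. The advice has size polynomial in $t$ and does not depend on the formula.

Given $\varphi$ with $t$ literal occurrences, sample an embedding, and reject if it is not regular. Otherwise run $f$ on the embedded weights, and accept if its plan has welfare at least $\tau$.

By Proposition 1, an unsatisfiable formula is never accepted. If $\varphi$ is satisfiable, Proposition 7 shows that with probability at least $0.8$ the embedding is regular and $\mathcal D$ contains a plan of welfare $\tau$. In that case $f$ earns at least $\tau$.

All sampling is from explicit sets of polynomial size, so it can be simulated with fair coins up to negligible error. Adleman's (1978) argument removes the randomness, and 3SAT has polynomial-size circuits. ∎

The exponent of the running time in Proposition 8 may depend on $S$. Together with Propositions 2 and 3 and Example 2, it gives the exact worst case. Under the same assumptions, when $|P|$ is a power of two, the best ratio guaranteed on all trees with $|P|$ paths is
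$$\frac{1}{1+\log_4|P|}.$$

## 5 Conclusions and Future Works

The factor $1/|P|$ of Gatti et al. can be replaced by $1/\kappa(S)$ for any fatigue parameters. Without fatigue, this is the limit of polynomial-time VCG-based mechanisms with quality-independent ranges, on every fixed shape, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. In particular, no such mechanism has a constant ratio on all trees.

The lower bound applies to any guarantee that includes the case $\lambda_i=1$, but it makes no claim for a fixed continuation probability $\lambda<1$. It also does not cover ranges tailored to the public qualities, monotone rules that are not maximal in range, or mechanisms that are truthful only in expectation. We leave open whether a range that depends on the qualities can beat $1/\kappa(S)$ in polynomial time.
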